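\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ro}{\rho_{\mathrm{o}}}
\newcommand{\rf}{\rho_{\mathrm{f}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{On degeneracy and over-damped asymptotics of\\
``Langevin--Kramers'' entropy production extremals:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muratore-Ginanneschi studied the entropy production of a Langevin--Kramers diffusion whose
entire Hamiltonian serves as the control. He found that smooth extremals are degenerate and
that, within a multi-scale expansion, they obey the Monge--Amp\`ere--Kantorovich equations in
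the over-damped limit. We give a short proof of both results. The non-local extremal equation
turns out to be a second copy of the Fokker--Planck equation, with momenta reversed. Only one
equation then has to be expanded. The expansion remains a hypothesis, but we need it only to
first order, with dominated convergence.

We also determine the least entropy production without assuming any expansion. Between
Maxwell--Boltzmann states with smooth, square integrable potentials and finite fourth moments,
its infimum over general smooth Hamiltonians equals the optimal transport cost of the position
marginals at every value of the scale separation. It is attained only when the marginals are
translates of each other.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A small system driven between two states in finite time dissipates. The least possible
dissipation limits the performance of molecular machines and the cost of erasing a memory.
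For Langevin--Smoluchowski dynamics, which neglects inertia, finding it is a problem of optimal
mass transport \cite{AMM,AGMMM}. One would like to know how much of this answer survives in
phase space.

Muratore-Ginanneschi \cite{MG} examined the question for Langevin--Kramers dynamics controlled
by an arbitrary smooth Hamiltonian, and reached two main conclusions. The first is that
extremals solve three coupled equations, one of them non-local, and generically come in
continuous families. The evidence for the families is the non-coercivity of the cost and a
Gaussian example. The second is that the over-damped limit removes the degeneracy and yields
the Monge--Amp\`ere--Kantorovich equations and their cost. The derivation is a formal
homogenization. It follows each of the three equations through three orders, takes the leading
momentum distribution to be Maxwellian, and applies Fredholm's alternative three times.

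The later derivations of the over-damped limit that we know \cite{MGS,SBM} also rest on
multi-scale expansions. They concern a different problem, in which only a potential is
controlled. Lower bounds by transport costs appear in \cite{MG,MGS,DS,SMG}. Dechant and Sakurai
\cite{DS} point out that for Newtonian dynamics their bound is generally not attained.

We proceed as follows. Sections~\ref{sec:def} and~\ref{sec:bound} state the control problem and
recall the lower bound. Sections~\ref{sec:ext} and~\ref{sec:od} contain the new proof of the
two results of \cite{MG}. In section~\ref{sec:ext} a change of costate makes the Pontryagin
functional affine in each of its arguments, so the extremal equations can be read off. A shift
of momenta then shows that \emph{every extremal lies in an infinite-dimensional family of
extremals of equal cost}. In section~\ref{sec:od} we prove that \emph{extremals admitting a
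regular first order expansion converge to the solution of the Monge--Amp\`ere--Kantorovich
problem}. The proof uses no Fredholm alternative, no second order corrector and no Maxwellian
Ansatz.

In \cite{MG} the extremal value is further identified with the minimum of the entropy
production. Stationarity does not imply this, so in section~\ref{sec:inf} we compute the
infimum directly. \emph{For Maxwell--Boltzmann end states satisfying (\ref{data}), the infimum
is exactly the transport cost.} This proves the asymptotic formula of \cite{MG} for the least
entropy production, with zero remainder. It also shows that ``minimum'' must there be read as
``infimum'', since the value is attained only for translations.

\section{From the dynamics to the control problem}
\label{sec:def}

The process of \cite{MG} takes values $x=(q,p)\in\R^{2d}$ and obeys
\[
\dd q=\partial_pH\,\frac{\dd t}{\tau},\qquad
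\dd p=-(\partial_qH+\partial_pH)\,\frac{\dd t}{\tau}+\sqrt{\frac{2}{\beta\tau}}\,\dd\omega ,
\]
where $\omega$ is a Wiener process and $H(q,p,t)$ is the control. We choose units in which
$\beta=\tau=1$. Let $m$ be the density, $S=-\ln m$ the microscopic entropy and $A=H-S$. The
Hamiltonian flow of $S$ leaves $m$ invariant and $\partial_pm=-m\,\partial_pS$. The
Fokker--Planck equation therefore reads
\begin{equation}
\label{FP}
\partial_tm+\partial_q\cdot(m\,\partial_pA)
-\partial_p\cdot\big(m\,(\partial_qA+\partial_pA)\big)=0 .
\end{equation}
The cost is the entropy production
\begin{equation}
\label{cost}
\E=\big\langle|\partial_pA|^2\big\rangle,\qquad
\langle f\rangle\equiv\int_0^1\!\dd t\int_{\R^{2d}}\!\dd x\;m\,f .
\end{equation}
The horizon $[0,1]$ is no restriction. Stretching time by a factor and dividing $A$ by that
factor preserves (\ref{FP}) and divides $\E$ by the same factor.

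As in \cite{MG}, the control problem is posed on the Fokker--Planck equation. A \emph{protocol}
is a solution $(m,A)$ of (\ref{FP}) of class $C^{2,1}$ such that $m(\cdot,t)$ is a positive
probability density, $\E<\infty$, and $m\,|\partial_qA|$ is integrable over sets on which $q$ is
bounded. The last condition excludes a flux through $|p|=\infty$. The Hamiltonian is recovered
as $H=A+S$. Reference \cite{MG} also asks that $H\in L^2(m)$. Our results hold with or without
this requirement (see the appendix).

The end states $m_{\mathrm o},m_{\mathrm f}$ are prescribed. Except in section~\ref{sec:ext},
where they are arbitrary, we assume that their position marginals satisfy
\begin{equation}
\label{data}
\rho_{\mathrm i}=e^{-U_{\mathrm i}},\qquad U_{\mathrm i}\in C^\infty(\R^d),\qquad
\int\dd q\,\rho_{\mathrm i}\,(|q|^4+U_{\mathrm i}^2)<\infty,\qquad
\mathrm i=\mathrm o,\mathrm f .
\end{equation}
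Let $M_\theta$ be the centred Gaussian density with covariance $\theta\mathsf 1$. The
over-damped regime of \cite{MG} is the limit $\lambda\downarrow0$ for the Maxwell--Boltzmann
states
\begin{equation}
\label{MB}
m_{\mathrm i}(q,p)=\rho_{\mathrm i}(q)\,M_{\lambda^2}(p),\qquad
\mathrm i=\mathrm o,\mathrm f .
\end{equation}

\subsection{The ``metriplectic'' bracket}

We combine the Poisson bracket and the friction into one bilinear expression:
\[
[f,g]=\{f,g\}-\partial_pf\cdot\partial_pg,\qquad
\{f,g\}=\partial_pf\cdot\partial_qg-\partial_qf\cdot\partial_pg .
\]
Equation (\ref{FP}) says that $\langle\partial_tg+[A,g]\rangle=0$ for all test functions
$g\in C_c^\infty(\R^{2d}\times(0,1))$. Writing $f^\vee(q,p,t)=f(q,-p,t)$, we have
\begin{equation}
\label{bracket}
[f,f]=-|\partial_pf|^2,\qquad [f,g]^\vee=[g^\vee,f^\vee].
\end{equation}

\section{The mass transport bound}
\label{sec:bound}

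Let $\W$ be the quadratic Wasserstein distance between $\ro$ and $\rf$. We use two standard
facts, both about configuration space alone.
\begin{enumerate}
\item[(T1)] There is a convex $\Phi$ whose gradient carries $\ro$ to $\rf$, and
$\W^2=\int\dd z\,\ro|\nabla\Phi-z|^2$ \cite{Brenier}. For smooth positive densities
$\nabla\Phi$ is a smooth diffeomorphism of $\R^d$ \cite[Corollary~5]{CF}.
\end{enumerate}
Hence the maps $T_s(z)=(1-s)z+s\nabla\Phi(z)$, $0\le s\le1$, are diffeomorphisms. Let
$\rho^*(\cdot,s)$ be the image of $\ro$ under $T_s$. Their velocity field is a gradient,
$\partial_sT_s=(\partial_q\phi^*)(T_s,s)$, as one sees by differentiating in $z$ the definition
\begin{equation}
\label{phistar}
\phi^*(T_s(z),s)=\Phi(z)-\tfrac12|z|^2+\tfrac s2|\nabla\Phi(z)-z|^2 .
\end{equation}
\begin{enumerate}
\item[(T2)] A weakly continuous curve of probability densities from $\ro$ to $\rf$ that solves
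$\partial_t\rho+\partial_q\cdot(\rho v)=0$ in distributions has
$\int_0^1\dd t\int\dd q\,\rho|v|^2\ge\W^2$. Equality holds exactly when
$(\rho,v)=(\rho^*,\partial_q\phi^*)$ almost everywhere \cite{BB}, \cite[Chapters~7--8]{AGS}.
\end{enumerate}
For any protocol, integrating (\ref{FP}) over $p$ shows that the position marginal $\rho$ is
transported by the conditional mean $v(q,t)$ of $\partial_pA$. This gives the bound of
\cite{MG}:
\begin{equation}
\label{lower}
\E=\big\langle|\partial_pA-v|^2\big\rangle+\int_0^1\!\dd t\int\dd q\,\rho|v|^2\;\ge\;\W^2 .
\end{equation}

\section{Extremals and momentum reversal}
\label{sec:ext}

An \emph{extremal} is a protocol together with a costate $V\in C^{2,1}$ at which the Pontryagin
functional
\begin{equation}
\label{Pont}
\big\langle|\partial_pA|^2+\partial_tV+[A,V]\big\rangle
\end{equation}
is stationary under variations of $m,A,V$ compactly supported in $\R^{2d}\times(0,1)$. This is
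the functional of \cite{MG} after an integration by parts. For such variations only the integral
over a compact set matters.

\begin{proposition}
\label{prop:eqs}
Put $B=V-A$. The extremal equations are, for all test functions $g$,
\begin{subequations}
\label{eqs}
\begin{align}
\big\langle\partial_tg+[A,g]\big\rangle&=0,\label{eqA}\\
\big\langle\partial_tg+[g,B]\big\rangle&=0,\label{eqB}\\
\partial_t(A+B)+[A,B]&=0.\label{eqV}
\end{align}
\end{subequations}
Equation (\ref{eqB}) states that $(m^\vee,B^\vee)$ solves the Fokker--Planck equation
(\ref{FP}).
\end{proposition}

\begin{proof}
By the first identity in (\ref{bracket}), the functional equals
$\langle\partial_t(A+B)+[A,B]\rangle$. Vary $B$, $A$ and $m$ in turn. The last claim follows
from the second identity in (\ref{bracket}).
\end{proof}

To compare with \cite{MG}, let $\mathfrak Sf=\Delta_pf-\partial_pS\cdot\partial_pf$. The
pointwise forms of (\ref{eqV}), of (\ref{eqA}), and of the difference of (\ref{eqB}) and
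(\ref{eqA}) are
\[
\partial_tV+[A,V]+|\partial_pA|^2=0,\qquad
\partial_tS+\{A,S\}+\mathfrak SA=0,\qquad
\{S,V\}+\mathfrak SV=2\,\mathfrak SA .
\]
These are equations (54a--c) of the arXiv version of \cite{MG}, in our units.

\subsection{Degeneracy}

For $w\in C_c^\infty(\R^d\times(0,1))$ write $f^w(q,p,t)=f(q,p-\partial_qw(q,t),t)$.

\begin{proposition}
\label{prop:gauge}
If $(m,A)$ is a protocol, so is $(m^w,A^w-\partial_tw)$. It has the same end states, position
marginals and entropy production, and different $w$ give different protocols. If $(m,A,V)$ is an
extremal, so is $(m^w,A^w-\partial_tw,V^w)$.
\end{proposition}

\begin{proof}
The Hessian of $w$ is symmetric, so the chain rule gives $[f^w,g^w]=[f,g]^w$. It also gives
$\partial_t(g^w)=(\partial_tg)^w+[\partial_tw,g^w]$. Thus $A'=A^w-\partial_tw$ satisfies
\[
\partial_t(g^w)+[A',g^w]=(\partial_tg+[A,g])^w,\qquad \partial_pA'=(\partial_pA)^w .
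\]
The shift preserves volume and $q$, and is trivial near $t=0,1$. Hence (\ref{FP}), the end
states, the marginals, (\ref{cost}) and (\ref{Pont}) are all preserved. So are the integrability
conditions, because the derivatives of $w$ are bounded. Finally, a positive integrable function
of $p$ has no non-zero period. So $m^w$ determines $\partial_qw$, and hence $w$.
\end{proof}

\section{``Over-damped'' limit of the extremals}
\label{sec:od}

Let $(m^\lambda,A^\lambda,V^\lambda)$ be extremals, written as functions of $(q,y,t)$ with
$y=p/\lambda$. We say that they admit a \emph{regular expansion} if, as $\lambda\downarrow0$,
\begin{equation}
\label{ansatz}
n^\lambda\equiv\lambda^dm^\lambda\to n,\qquad
A^\lambda=A_0+\lambda A_1^\lambda,\qquad V^\lambda=V_0+\lambda V_1^\lambda,\qquad
(A_1^\lambda,V_1^\lambda)\to(A_1,V_1).
\end{equation}
Here $n$ is continuous and positive, and $A_0,A_1,V_0,V_1$ are $C^1$ functions of $(q,y,t)$.
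Convergence is pointwise, and for $A_1^\lambda,V_1^\lambda$ it includes first derivatives. It is
also dominated: there are $\bar n(q,y)\ge n^\lambda$ and $K(q,y)\ge1+|y|$ with
$\int K^4\bar n<\infty$, such that $K$ bounds $A_0,V_0,A_1^\lambda,V_1^\lambda$ and their first
derivatives. This is the Ansatz of \cite[section~8]{MG} cut off at first order, together with a
condition that justifies integrating it term by term.

\begin{theorem}
\label{thm:od}
Suppose the extremals admit a regular expansion and their end states have position marginals
$\ro,\rf$, as in (\ref{MB}). Then $A_0$ and $V_0$ do not depend on $y$. The functions
$\phi=-V_0/2$ and $\rho=\int\dd y\,n$ satisfy $\partial_yA_1=-\partial_qA_0=\partial_q\phi$ and
the Monge--Amp\`ere--Kantorovich equations
\begin{equation}
\label{MAK}
\partial_t\phi+\tfrac12|\partial_q\phi|^2=0,\qquad
\partial_t\rho+\partial_q\cdot(\rho\,\partial_q\phi)=0 ,
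\end{equation}
the second in distributions. The limit is the same for every such family:
$(\rho,\partial_q\phi)=(\rho^*,\partial_q\phi^*)$ and $\E^\lambda\to\W^2$.
\end{theorem}

\begin{proof}
Let $\langle\cdot\rangle_0$ denote integration against $n\,\dd q\,\dd y\,\dd t$. We use the fact
that a gradient orthogonal to all gradients vanishes. Precisely, if $f$ and $\partial_yf$ are
continuous and in $L^2(n)$, then
\begin{equation}
\label{orth}
\langle\partial_yf\cdot\partial_yg\rangle_0=0\ \text{ for all test functions }g
\quad\Longrightarrow\quad\partial_yf=0 .
\end{equation}
Indeed, mollification allows $g=f\,\zeta(q,t)\,\chi(y/R)$ with cut-offs $\zeta,\chi$, and
$R\to\infty$ gives $\langle\zeta|\partial_yf|^2\rangle_0=0$. The same argument applies to
functions of $(q,t)$, with $\partial_q$ in place of $\partial_y$.

\medskip\noindent\textbf{First step: the Fokker--Planck equation.}
In the new variables (\ref{eqA}) is
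\[
\int\dd t\,\dd q\,\dd y\;n^\lambda\Big(\partial_tg
+\frac{\partial_yA^\lambda\cdot\partial_qg-\partial_qA^\lambda\cdot\partial_yg}{\lambda}
-\frac{\partial_yA^\lambda\cdot\partial_yg}{\lambda^2}\Big)=0 .
\]
Multiply by $\lambda^2$ and let $\lambda\downarrow0$. By (\ref{orth}), $\partial_yA_0=0$, so that
$\partial_yA^\lambda=\lambda\,\partial_yA_1^\lambda$. Multiplying instead by $\lambda$ now gives
$\langle\partial_y(A_1+y\cdot\partial_qA_0)\cdot\partial_yg\rangle_0=0$, and (\ref{orth}) yields
$\partial_yA_1=-\partial_qA_0$. Lastly take $g=g(q,t)$, which a cut-off in $y$ permits at fixed
$\lambda$, and pass to the limit. We have shown
\begin{equation}
\label{limA}
\partial_pA^\lambda\to-\partial_qA_0,\qquad
\partial_t\rho=\partial_q\cdot(\rho\,\partial_qA_0).
\end{equation}

\noindent\textbf{Second step: momentum reversal.}
By Proposition~\ref{prop:eqs} the first step applies equally to $(m^\vee,B^\vee)$, which has the
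same position marginal. So $B_0=V_0-A_0$ does not depend on $y$, $\partial_pB^\lambda$ converges,
and $\partial_t\rho=\partial_q\cdot(\rho\,\partial_qB_0)$. Subtracting (\ref{limA}) and using
(\ref{orth}) in $q$ gives $\partial_qA_0=\partial_qB_0=-\partial_q\phi$. Consequently
\[
[A^\lambda,B^\lambda]=\partial_pA^\lambda\cdot\partial_qB^\lambda
-(\partial_qA^\lambda+\partial_pA^\lambda)\cdot\partial_pB^\lambda
\;\to\;-|\partial_q\phi|^2 ,
\]
and (\ref{eqV}) and (\ref{limA}) become (\ref{MAK}).

\medskip\noindent\textbf{Third step: uniqueness.}
By the first equation in (\ref{MAK}),
$\frac{\dd}{\dd t}\phi(T_t(z),t)\le\frac12|\nabla\Phi(z)-z|^2$. Testing the second equation
against $\phi$, as the domination allows, we obtain
\[
\lim_{\lambda\downarrow0}\E^\lambda=\int_0^1\!\dd t\int\dd q\,\rho\,|\partial_q\phi|^2
=2\int\dd z\,\ro(z)\big(\phi(T_1(z),1)-\phi(z,0)\big)\le\W^2 .
\]
The equality case of (T2) concludes the proof.
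\end{proof}

We add two comments.
\begin{enumerate}
\item Up to a function of time, which does not affect the dynamics, $A_0=-\phi$. Thus
(\ref{MAK}) is the ``cell problem'' of \cite{MG}, and $\partial_yA_1=-\partial_qA_0$ is its
``centering condition''.
\item Suppose the expansion holds one order further, as in \cite{MG}, so that
$|n^\lambda-n|\le C\lambda\bar n$ and $|\partial_y(A_1^\lambda-A_1)|\le C\lambda K$. Then
$\E^\lambda=\int n^\lambda|\partial_yA_1^\lambda|^2=\W^2+O(\lambda)$.
\end{enumerate}

\section{Solvable protocols and the least entropy production}
\label{sec:inf}

This section does not use extremals or expansions.

\begin{theorem}
\label{thm:inf}
Assume (\ref{data}). For every $\lambda>0$, the infimum of $\E$ over protocols joining the states
(\ref{MB}) is $\W^2$. It is attained if and only if $\rf$ is a translate of $\ro$.
\end{theorem}

In physical units, on a horizon $[t_{\mathrm o},t_{\mathrm f}]$, the value is
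$\beta\tau\W^2/(t_{\mathrm f}-t_{\mathrm o})$. The idea is to narrow the momentum distribution,
transport the positions, and widen the momentum distribution again.

Let $D(m,m')$ be the infimum of $\sqrt\E$ over protocols from $m$ to $m'$. It is symmetric and
obeys the triangle inequality. To see this, let $\kappa$ map an interval of length $a$ smoothly
and monotonically onto $[0,1]$ and be constant near the ends. Then
$(m(\cdot,\kappa),\dot\kappa A(\cdot,\kappa))$ solves (\ref{FP}) at cost at most
$\E\sup|\dot\kappa|$, and $\sup|\dot\kappa|$ can be taken arbitrarily close to $1/a$. A
decreasing $\kappa$ gives symmetry. Two reparametrized protocols join smoothly, and
$\inf_{0<a<1}\big(\E_1/a+\E_2/(1-a)\big)=(\sqrt{\E_1}+\sqrt{\E_2})^2$.

\subsection{Conditionally Gaussian states}

Let $\rho$ be $\ro$ or $\rf$. Let $X$ be a diffeomorphism of $\R^d$ with Jacobian matrix $F$, and
let $\Gamma(z)$ be positive definite. Draw $z$ from $\rho$, and then $\eta$ from the centred
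Gaussian law with covariance $\Gamma(z)$. We denote by $m[X,\Gamma]$ the density of
\begin{equation}
\label{coords}
q=X(z),\qquad p=F(z)^{-\top}\eta .
\end{equation}
Given $q$, the momentum has law $M_\theta$ exactly when $\Gamma=\theta F^\top F$.

\begin{proposition}
\label{prop:solv}
Let $X$ and $\Gamma>0$ be smooth in $(z,t)$, with
\[
\partial_tX=(\partial_q\psi)(X,t),\qquad \partial_t\Gamma=2c(t)\,F^\top F
\]
for smooth scalars $\psi(q,t)$ and $c(t)$. Then $m=m[X,\Gamma]$ and
$A=p\cdot\partial_q\psi-\psi-cS$ solve (\ref{FP}), and
\begin{equation}
\label{solvcost}
\E=\int_0^1\!\dd t\int\dd z\,\rho\,\Big(|\partial_tX|^2+c^2\,\Tr(\Gamma^{-1}F^\top F)\Big).
\end{equation}
The pair is a protocol whenever this is finite.
\end{proposition}

\begin{proof}
The current in (\ref{FP}) is linear in $A$. The part $p\cdot\partial_q\psi-\psi$ generates the
flow $\dot q=\partial_q\psi$, $\dot p=-(\partial_q^2\psi)p$. Since
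$\partial_tF=(\partial_q^2\psi)F$, this flow keeps $z$ and $\eta=F^\top p$ constant. The part
$-cS$ contributes $c\,\Delta_pm$ to $\partial_tm$. The change of variables (\ref{coords})
preserves volume, and $\partial_p=F\partial_\eta$. So in the variables $(z,\eta)$ equation
(\ref{FP}) is
\[
\partial_tm=c\,\Tr(F^\top F\,\partial_\eta^2m).
\]
The Gaussian with covariance $\Gamma$ solves it, for either sign of $c$. Averaging the square of
$\partial_pA=\partial_tX-cF\Gamma^{-1}\eta$ gives (\ref{solvcost}). Finally $\partial_qA$ is a
polynomial in $p$ with continuous coefficients, so it is $m$-integrable where $q$ is bounded.
\end{proof}

\subsection{Changing the momentum variance}

\begin{proposition}
\label{prop:wave}
For $\rho\in\{\ro,\rf\}$ and all $\theta,\theta'>0$ we have $D(\rho M_\theta,\rho M_{\theta'})=0$.
\end{proposition}

\begin{proof}
Take a smooth $1$-periodic $f$ with $1+f'>0$ and put $R=\int_0^1(1+f')^2$. Choosing $1+f'$
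sharply peaked makes $R$ as large as we wish. Apply Proposition~\ref{prop:solv} to the travelling
wave
\[
X_j=z_j+N^{-1}f(Nz_j+t),\qquad c=\frac{\theta'-\theta}{2R},\qquad
\Gamma|_{t=0}=\theta\mathsf1 .
\]
The velocity is a gradient, since its $j$-th component depends only on $(q_j,t)$. The matrix
$F^\top F$ is diagonal, and its integral over $t\in[0,1]$ is $R\,\mathsf1$ at every $z$. Hence
$\Gamma$ moves monotonically from $\theta\mathsf1$ to $\theta'\mathsf1$, and
\[
\E\le\frac{d\,\|f'\|_\infty^2}{N^2}+\frac{d\,(\theta'-\theta)^2}{4R\min(\theta,\theta')} .
\]
We switch the wave on with $X_j=z_j+tN^{-1}f(Nz_j)$ and $c=0$, and switch it off by the reverse
motion. Each costs at most $d\,\|f\|_\infty^2/N^2$. Let $N\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Transporting the positions}

Transport along $T_s$ distorts the Maxwellian. A short step backwards undoes the distortion
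exactly.

\begin{proposition}
\label{prop:cycle}
For $\theta>0$ and $0<h<1/2$,
\[
D(\ro M_\theta,\rf M_\theta)\le(1+4h)\,\W+\sqrt{2d\theta/h}\,.
\]
\end{proposition}

\begin{proof}
Take $\rho=\ro$ and let $G_s=\big((1-s)\mathsf1+s\nabla^2\Phi\big)^2$ be the matrix $F^\top F$ of
$T_s$. Proposition~\ref{prop:solv} provides two moves:
\[
D\big(m[T_s,\Gamma],m[T_{s'},\Gamma]\big)\le|s-s'|\,\W,\qquad
D\big(m[T_s,\Gamma],m[T_s,\Gamma+rG_s]\big)\le\sqrt{dr}\quad(r>0).
\]
For the first, set $c=0$ and vary $s$ at constant speed. For the second, fix $s$ and set $c=rt$.
The covariance is then $\Gamma+rt^2G_s$, so the trace in (\ref{solvcost}) is at most $d/(rt^2)$.

Put $s_\pm=\frac12\pm h$ and $r=\theta/(2h)$. Since $G_s$ is quadratic in $s$, we have
$G_{s_+}-G_{s_-}=2h(G_1-G_0)$, that is,
\[
\theta G_0+rG_{s_+}=\theta G_1+rG_{s_-}\equiv\Gamma_* .
\]
Each arrow in the following chain is therefore one of the two moves or its reverse:
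\begin{equation}
\label{chain}
(T_0,\theta G_0)\to(T_{s_+},\theta G_0)\to(T_{s_+},\Gamma_*)\to(T_{s_-},\Gamma_*)
\to(T_{s_-},\theta G_1)\to(T_1,\theta G_1).
\end{equation}
The first state is $\ro M_\theta$ and the last is $\rf M_\theta$. The five bounds add up to
$(1+4h)\W+2\sqrt{dr}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}

By Proposition~\ref{prop:wave} and the triangle inequality, the bound of
Proposition~\ref{prop:cycle} holds for $D(m_{\mathrm o},m_{\mathrm f})$ with any $\theta$. Let
$\theta\downarrow0$ and then $h\downarrow0$. Together with (\ref{lower}) this gives
$\inf\E=\W^2$.

Suppose a protocol has $\E=\W^2$. Then (\ref{lower}) and (T2) force
$\partial_pA=\partial_q\phi^*$, so $A=p\cdot\partial_q\phi^*-\phi^*+u(q,t)$ for some $u$. In the
variables (\ref{coords}) with $X=T_t$, equation (\ref{FP}) is transport by $\dot z=0$,
$\dot\eta=-F^\top\partial_qu$. This only translates $\eta$ at fixed $z$, so its conditional
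covariance remains $\lambda^2\mathsf1$. The final state requires the covariance $\lambda^2G_1$.
Hence $\nabla^2\Phi=\mathsf1$, and $\nabla\Phi$ is a translation. Conversely, for a translation
the protocol with $X=T_t$, $\Gamma=\lambda^2\mathsf1$ and $c=0$ costs $\W^2$. \qed

\section{Discussion}
\label{sec:final}

Each of the two results of \cite{MG} comes from a symmetry. Shifts of the momentum by a gradient
produce the degeneracy. They leave the position marginal unchanged, which is why the cell problem
does not see them. Momentum reversal turns the non-local extremal condition into the
Fokker--Planck equation, so that condition needs no asymptotic analysis of its own.

Several ingredients have precedents. It is classical that momentum reversal exchanges the Kramers
operator and its adjoint \cite{Risken}. Combining the solutions of a non-symmetric problem and of
its adjoint is a known device in homogenization \cite{FP}. Momentum-dependent auxiliary
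Hamiltonians, including those linear in $p$, are used in shortcuts to adiabaticity and
isothermality \cite{PJ,LQT}, as are shifts of the momentum \cite{LD}. The third step of
Theorem~\ref{thm:od} is the usual verification argument of optimal transport. In
Proposition~\ref{prop:wave} a small, fast oscillation changes a pulled-back metric by a large
amount, an idea that goes back to Nash \cite{Nash}. We do not know an earlier statement of the
form (\ref{eqs}) or of Theorem~\ref{thm:inf}.

Theorem~\ref{thm:inf} implies that extremals between states (\ref{MB}) that are not translates,
such as the Gaussian ones of \cite{MG} with unequal position variances, are not global
minimizers. We make no claim about their local minimality. Like \cite{MG}, we do not prove that
extremals with a regular expansion exist for general data. Our minimizing sequences use
Hamiltonians that vary on ever finer scales and are not of kinetic-plus-potential form. They do
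not settle the restricted problem of \cite{MGS,SBM}.

\appendix
\section{Square integrability of the Hamiltonians}

We check that imposing $H\in L^2(m)$ changes none of the results. Only the protocols that we
construct need attention. In Proposition~\ref{prop:gauge} the new Hamiltonian is
$H^w-\partial_tw$, which lies in $L^2(m^w)$ if $H\in L^2(m)$.

In section~\ref{sec:inf}, $H$ is a combination of $\psi$, $p\cdot\partial_q\psi$ and $S$ with
bounded time-dependent coefficients. We bound the three terms in $L^2(m)$, uniformly in time. In
Proposition~\ref{prop:wave} the matrices $F^{\pm1},\Gamma^{\pm1}$ and the field $\partial_q\psi$
are bounded, so (\ref{data}) suffices. Along the chain (\ref{chain}), and for translations, we
argue as follows.
\begin{enumerate}
\item The function $\psi$ is a multiple of $\phi^*$. By (\ref{phistar}) and the convexity of
$\Phi$, it is bounded by $C(1+|z|^2+|\nabla\Phi|^2)$. This is square integrable because $\ro$ and
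$\rf$ have fourth moments.
\item The matrices $G_s$ commute. Comparing eigenvalues gives $G_0\le G_s/s_-^2$ for $s\le s_+$
and $G_1\le G_s/s_-^2$ for $s\ge s_-$. It also gives $G_{s'}\le G_s/s_-^2$ for all $s'\in[0,1]$
when $s_-\le s\le s_+$. Hence $\Gamma\le CG_s$ throughout, which means that the conditional
covariance of $p$ is bounded. So $p\cdot\partial_q\psi\in L^2(m)$, and $m$ has bounded second
moments.
\item At each stage $\Gamma\ge\theta G_0$ or $\Gamma\ge\theta G_1$. Since
$\ro=\rf(\nabla\Phi)\det\nabla^2\Phi$, this gives
$S\ge\min\{U_{\mathrm o}(z),U_{\mathrm f}(\nabla\Phi(z))\}-C$. By (\ref{data}) the negative part
of $S$ is square integrable. So is the positive part: either $S\le|x|$, or else
$S^2e^{-S}\le Ce^{-|x|/2}$.
\end{enumerate}

\end{document}
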